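# Causal Scheduling of Model Uploads in Vehicular Federated Learning: A Staircase of Exponents Ending at $2^{-\sqrt{2\log Q}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vehicular federated learning (VFL), a local model is useful only if all of its $Q$ packets arrive. Suppose that a scheduler knowing the future channels could collect a fraction $\omega$ of the models. We ask what fraction a causal scheduler can guarantee, for arbitrary channels and any number of vehicles, when energy budgets do not bind. Deterministic schedulers, including the derivative-based drift-plus-penalty method, can guarantee only $\Theta(1/Q)$ at best for $\omega=1$, and nothing for $\omega\le 1-1/Q$. We propose a randomized contention-queue scheduling (RCQS) algorithm and prove a matching converse. For fixed $\omega<1$, the optimal guarantee is $\Theta(Q^{-1/\ell})$ with $\ell=\lceil\log_2\frac1{1-\omega}\rceil$, so the exponent jumps at $\omega=\frac12,\frac34,\frac78,\dots$ For $\omega=1$, it is $2^{-\sqrt{2\log_2Q}}$ up to a polylogarithmic factor, which decays more slowly than every power of $Q$. The algorithm never uses the upload progress of the vehicles.

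## I. Introduction

Connected vehicles can train a shared model without disclosing their data. In each round of vehicular federated learning (VFL), source vehicles (SOVs) send local models to a roadside unit (RSU), either directly or through opportunistic vehicles (OPVs) acting as relays. The links change quickly, and the RSU must assign each slot before it sees the later channels.

Yan *et al.* [1] reduced the optimization of a round to maximizing the number of complete uploads. Their V2V-enhanced dynamic scheduling (VEDS) algorithm replaces this stepwise objective by a sigmoid, and weights each SOV by the derivative of the sigmoid at its current progress. Their performance bound concerns the sigmoid, which barely distinguishes a complete model from one that lacks a packet.

It is therefore natural to ask what can be guaranteed for the stepwise objective itself. The question matters most in a well-provisioned system. An operator can check on recorded channels that, with hindsight, most or all models could have been collected. *How much does this imply for a scheduler without hindsight?*

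The answer depends discontinuously on the offline success rate $\omega$, as Table I shows. This paper makes the following contributions.

- We show that any deterministic scheduler can be made to collect no model, although a fraction $1-1/Q$ can be collected offline.
- We propose the randomized contention-queue scheduling (RCQS) algorithm. Its virtual queues record how much each SOV has competed with others. Its guarantee does not depend on the number of vehicles, the length of the round or the range of the rates.
- We prove that RCQS is optimal within a constant factor for every fixed $\omega<1$, and within a polylogarithmic factor for $\omega=1$. The converse needs only two channel states.

**Table I.** Best guaranteed fraction of complete uploads for large $Q$.

| Offline success rate | Deterministic | Randomized |
|---|---|---|
| $0<\omega\le1/2$ | $0$ | $\Theta(Q^{-1})$ |
| $1/2<\omega\le3/4$ | $0$ | $\Theta(Q^{-1/2})$ |
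| $1-2^{1-\ell}<\omega\le1-2^{-\ell}$ | $0$ | $\Theta(Q^{-1/\ell})$ |
| $\omega=1$ | $\Theta(Q^{-1})$ | $2^{-\sqrt{2\log Q}\pm O(\log\log Q)}$ |

Section II discusses earlier work, and Section III gives the model. Section IV states the problem and the main theorem. Sections V and VI present the algorithm and the converse, and Section VII concludes. All logarithms are to base 2.

## II. Related Works

Slot-level scheduling for VFL is treated by Lyapunov optimization in [1] and [2]. In [2], partial gradient uploads are useful, so the reward has diminishing returns. Neither work bounds the number of complete uploads against the offline optimum.

When partial service earns proportional reward, constant competitive ratios are known, as in online $b$-matching [3]. For $Q=1$, our problem is online bipartite matching [4]. The online Santa Claus problem [5] maximizes the smallest amount received by any agent. Guarantees of these kinds do not transfer to large $Q$, because a constant fraction of a model is worth nothing here.

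The closest works concern frames made of several packets. In online set packing [6], a frame needs all of its packets. Random priorities then achieve the competitive ratio $k\sqrt\sigma$, where $k$ is the largest frame size and $\sigma$ is the largest burst size. Frames with redundancy are studied in [7], and random self-elimination is added in [8]. In our terms, these models have on/off channels and a prescribed number of connected slots per SOV. We allow arbitrary rates and an unknown amount of redundancy, and we determine how the guarantee depends on the offline success rate. To our knowledge, this dependence has not been studied.

Three ingredients come from earlier work. Favoring randomly chosen users throughout the round follows [4], [6]. Charging two competitors equally until a budget runs out is the vertex cover rule of [9]. Merging bipartite components with random relative orientations is used in lower bounds for online coloring [10] and online vertex cover [11]. The new ingredients are the transfer of surplus between scales in the algorithm, and a bounded-degree merging construction nested over the same scales in the converse.

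## III. System Model

### A. Uploading Model

We consider one round of the system in [1], with a set $\mathcal S$ of $N$ SOVs and slots $t=1,\dots,T$. At most one SOV is scheduled per slot.

*Assumption 1:* A model consists of $Q\ge2$ packets, and data is delivered in whole packets.

*Assumption 2:* Each energy budget covers the local update and peak-power transmission in every slot.

Section VI-C examines both assumptions. Let $r_m(t)\in\{0,1,2,\dots\}$ be the largest number of packets that SOV $m$ can deliver in slot $t$, over all permitted transmission modes, OPV sets and powers. It is zero while $m$ is computing or unreachable. An *instance* is an arbitrary array of such rates.

Let $s_m(t)\in\{0,1\}$ indicate that $m$ is scheduled in slot $t$. Problem P1 of [1] becomes

$$
\max\ \sum_{m\in\mathcal S}\mathbb I\Big(\sum_{t=1}^Ts_m(t)r_m(t)\ge Q\Big)\quad\text{s.t.}\quad\sum_{m\in\mathcal S}s_m(t)\le1\ \ \forall t. \tag{1}
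$$

### B. Information Model

A *causal* scheduler chooses the SOV for slot $t$ from the rates up to slot $t$. It may know $N$, $T$ and $Q$, and may use random bits on which the instance does not depend. We write $\mathrm{ALG}$ for its value in (1), and $\mathrm{OPT}$ for the offline optimum.

## IV. Problem Formulation

### A. Guaranteed Success Rate

For $\omega\in(0,1]$, let $\rho(\omega,Q)$ be the supremum of the numbers $\rho$ for which some causal scheduler satisfies

$$
\mathbb E[\mathrm{ALG}]\ge\rho N\quad\text{on every instance with }\mathrm{OPT}\ge\omega N,
$$

for all $N$ and $T$. Define

$$
L\triangleq\sqrt{2\log Q},\qquad\Phi_\ell\triangleq Q^{-1/\ell}\,2^{-\ell/2}.
$$

**Theorem 1.** *(a) Fix $\omega\in(0,1)$ and let $\ell=\lceil\log\frac1{1-\omega}\rceil$. As $Q\to\infty$,*

$$
\rho(\omega,Q)=\Theta(Q^{-1/\ell}),
$$

*with constants depending only on $\omega$.*

*(b) For every $Q\ge2$,*

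$$
2^{-18}L^{-3}\,2^{-L}\le\rho(1,Q)\le74L\,2^{-L}.
$$

*Proof:* See Section VI-B. □

### B. Limits of Deterministic Scheduling

Randomization is essential to Theorem 1.

**Proposition 1.** *For every $N$ and every deterministic causal scheduler, there are two instances with rates in $\{0,1\}$ such that:*

1. *on the first, $\mathrm{OPT}\ge N-\lceil N/Q\rceil$ and $\mathrm{ALG}=0$;*
2. *on the second, $\mathrm{OPT}=N$ and $\mathrm{ALG}\le\lceil N/Q\rceil$.*

*Conversely, scheduling the unfinished SOV with the highest rate gives $\mathrm{ALG}\ge N/(2Q)$ whenever $\mathrm{OPT}=N$.*

*Proof:* See Appendix A. □

Under Assumption 2, the energy queues of VEDS stay at zero, and Proposition 1 applies to it for every sigmoid parameter $\alpha$. On the first instance, VEDS leaves every SOV with exactly $Q-1$ packets delivered. Its sigmoid objective is then within $\alpha N/(4Q)$ of the value at complete success, yet no model is aggregated.

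## V. Randomized Contention-Queue Scheduling Algorithm

An SOV loses the slots that the offline schedule gives it only through competition. Competition is also an opportunity, because an SOV that wins someone else's slot gains a surplus that can pay for its own losses. RCQS uses the surplus earned on one scale to survive the competition on the next.

### A. Contention Queues

The algorithm has an integer parameter $1\le\ell\le L$ and a parameter $\gamma\in(0,1]$. Set

$$
\eta=\frac\gamma{8\ell},\qquad R=\frac{Q^{1/\ell}2^{-\ell/2}}\eta,\qquad\theta_0=1.
$$

For each level $j=1,\dots,\ell$, define a threshold and a list length by

$$
\theta_j=2^{\ell-j}R\,\theta_{j-1},\qquad D_j=2^{\ell-j}\lceil16R/\eta\rceil.
$$

Since $\ell\le L$, we have $R\ge1/\eta$. Also, $\theta_\ell=Q(\sqrt2\,\eta)^{-\ell}$ and $\eta\le1/8$. Hence

$$
\theta_{j-1}\le\eta\theta_j,\qquad D_j\ge\frac{16\theta_j}{\eta\theta_{j-1}},\qquad\theta_\ell\ge4^\ell Q. \tag{2}
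$$

At level $j$, SOV $m$ has a queue $q_m^j(t)$ with $q_m^j(1)=0$. It is *active* at that level while $q_m^j(t)<\theta_j$, and *retired* afterwards.

In slot $t$, order all SOVs by decreasing rate, breaking ties by index. The *shortlist* $\mathcal C_j(t)$ consists of the first $D_j$ active SOVs in this order, or all of them if there are fewer. Let $\pi_j(t)$ be the rate of its second member, or zero if there is none. The queues evolve by $q_m^j(t+1)=q_m^j(t)+c_m^j(t)$, with charges

$$
c_m^j(t)=\begin{cases}\min\{r_m(t),\pi_j(t),\theta_{j-1}\},&m\in\mathcal C_j(t),\\0,&\text{otherwise.}\end{cases} \tag{3}
$$

The queues and shortlists depend only on the instance, and not on any scheduling decision. We let $\mathcal C_0(t)$ be empty.

### B. The Complete Algorithm

> **Algorithm 1: RCQS**
>
> 1. Draw a level $J$ uniformly from $\{1,\dots,\ell\}$.
> 2. *Select* each SOV independently with probability $1/(24D_J)$, once for the whole round.
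> 3. In each slot $t$:
>    - Observe the rates, and form $\mathcal C_J(t)$ and $\mathcal C_{J-1}(t)$.
>    - Scan $\mathcal C_J(t)$ and then $\mathcal C_{J-1}(t)$. Schedule the first selected SOV found, if any.
>    - Update the queues of all SOVs, selected or not, using (3).

### C. Performance Analysis

Fix an optimal offline schedule, and let $\mathcal O$ be the set of SOVs it completes. For $m\in\mathcal O$, let $\mathcal T_m$ be an inclusion-minimal subset of its offline slots with total rate at least $Q$. For other SOVs, let $\mathcal T_m=\emptyset$. We say that $m$ *owns* the slots in $\mathcal T_m$.

Split the final queue length of $m$ at level $j$ into

$$
B_m^j=\sum_{t\in\mathcal T_m}c_m^j(t),\qquad G_m^j=\sum_{t\notin\mathcal T_m}c_m^j(t).
$$

The *credit* $G_m^j$ measures the surplus available to $m$. Put $W_j=\sum_{m\in\mathcal S}G_m^j$, and set $G_m^0=1$.

Let $\mathcal A_j$ be the set of SOVs still active at level $j$ after slot $T$. For $m\in\mathcal A_j$, let $a_m^j(t)$ be the number of members of $\mathcal C_j(t)$ that precede $m$ in the order of slot $t$. The *exposure* of $m$ is

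$$
\Lambda_m^j=\sum_{t\in\mathcal T_m}\frac{a_m^j(t)}{D_j}\min\{r_m(t),\theta_{j-1}\}.
$$

Both the charges on owned slots and the exposures are controlled by the total credit.

**Lemma 1.** *For $1\le j\le\ell$, every SOV satisfies $B_m^j+G_m^j\le(1+\eta)\theta_j$. Moreover,*

$$
\sum_{m\in\mathcal S}B_m^j\le W_j,\qquad\sum_{m\in\mathcal A_j}\Lambda_m^j\le\frac{W_j}{D_j}.
$$

*Proof:* See Appendix B. □

Call an SOV $m\in\mathcal O$ *$j$-good* if at least one of the following holds:

- $m\in\mathcal A_j$ and $\Lambda_m^j<G_m^{j-1}/8$;
- $j=\ell$ and $G_m^\ell\ge2Q$.

**Lemma 2.** *If $m$ is $j$-good, then, given that $J=j$ and that $m$ is selected, $m$ completes its upload with probability at least $1/2$.*

*Proof:* See Appendix C. □

By Lemma 1, at least half of all charge is credit. If few SOVs are good at one level, then about half as many SOVs must hold credit on the next, much larger scale. This cannot continue beyond scale $Q$, which leads to the following guarantee.

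**Theorem 2.** *If $\mathrm{OPT}\ge\big(1-(1-\gamma)2^{1-\ell}\big)N$, then RCQS satisfies*

$$
\mathbb E[\mathrm{ALG}]\ge2^{-17}(\gamma/\ell)^3\,\Phi_\ell\,N.
$$

*Proof:* See Appendix D. □

### D. Complexity and Discussions

*1) Complexity:* Only two levels need to be maintained. Given the rates, a slot takes $O(N\log N)$ operations.

*2) Unused slots:* A slot left idle, or given to a finished SOV, can be reassigned by any other rule, such as VEDS. This does not affect the queues, so Theorem 2 still holds.

*3) Unknown offline success rate:* Draw $\ell\ge1$ with probability $1/(\ell(\ell+1))$, and draw $\gamma=2^{-i}$, $i\ge0$, with probability $2^{-i-1}$. Run RCQS if $\ell\le L$. This single scheduler attains the order in Theorem 1(a) for every fixed $\omega$, and loses a factor $O(\log Q)$ in Theorem 1(b).

## VI. Performance Limits

### A. Contests with Hidden Sides

A *contest* is an unordered pair of SOVs. Contests are revealed one at a time, and a causal rule names a winner of each. An SOV is *undefeated* if it has won all its contests.

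**Lemma 3.** *Let $h\ge0$ be an integer, and let $M$ be a multiple of $2^{h(h+1)}$. On any set of $2M$ SOVs, there exist a random subset $\mathcal V$ of size $M$ and a random sequence of contests such that:*

1. *each contest has exactly one member in $\mathcal V$;*
2. *each SOV takes part in exactly $2^{h+2}-3$ contests;*
3. *every causal rule leaves at most $6M2^{-h}$ SOVs undefeated in expectation.*

*Proof:* See Appendix E. □

We use the lemma in stages. Offline, the members of $\mathcal V$ win all their contests, and they later receive just enough private slots to finish. The other half may have gained a surplus, so they enter a new stage whose contests are long enough to outweigh it. This halving is the source of the thresholds $1-2^{-\ell}$.

### B. The Converse

**Theorem 3.** *For every integer $1\le\ell\le L$,*

$$
\rho(1-2^{-\ell},Q)\le72\ell\,\Phi_\ell,\qquad\rho(1,Q)\le72\ell\,\Phi_\ell+2^{-\ell}.
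$$

*The instances have rates in $\{0,1\}$, and at most two SOVs have a positive rate in any slot.*

*Proof:* See Appendix F. □

These instances arise in the model of [1] with no OPVs and two channel states: blocked, and one packet per slot at peak power. The proof also covers schedulers that split slots or lower their power.

*Proof of Theorem 1:* For (a), we have $2^{-\ell}\le1-\omega<2^{1-\ell}$, and $\ell\le L$ for large $Q$. Theorem 2 with $\gamma=1-2^{\ell-1}(1-\omega)>0$ gives the lower bound. Since $\rho$ is nondecreasing in $\omega$, Theorem 3 gives the upper bound.

For (b), take $\ell=\lfloor L\rfloor\ge1$ and $\gamma=1$. Then

$$
\log\frac1{\Phi_\ell}=\frac{L^2}{2\ell}+\frac\ell2=L+\frac{(L-\ell)^2}{2\ell}\in\Big[L,L+\frac12\Big],
$$

and $2^{-\ell}\le2\cdot2^{-L}$. Substituting into Theorems 2 and 3 gives both bounds. □

### C. Real-Valued Rates and Energy Budgets

Without packets, a small offline margin plays the role of $1/Q$.

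**Corollary 1.** *Let rates be nonnegative reals and let the model size be $1$. Suppose an offline schedule can deliver $1+\varepsilon$ for each of at least $\omega N$ SOVs. As $\varepsilon\to0$, the best causal guarantee is $\Theta(\varepsilon^{1/\ell})$ for fixed $\omega<1$, with $\ell$ as in Theorem 1. For $\omega=1$, it is $2^{-\sqrt{2\log(1/\varepsilon)}}$ up to a factor polylogarithmic in $1/\varepsilon$.*

*Proof:* For the lower bound, take $Q=\lceil1/\varepsilon\rceil+1$ and measure data in units of $1/(Q-1)$. The offline schedule delivers at least $Q$ units, while $Q-1$ suffice. Integrality is used only in the case $j=1$ of Lemma 2, where the SOV still delivers more than $Q-\frac12$ units.

For the upper bound, apply Theorem 3 with $Q=\lfloor1/\varepsilon\rfloor$ and packets of size $(1+\varepsilon)/Q$. Then $Q-1$ packets amount to at most $1-\varepsilon^2<1$. □

Some assumption on energy is necessary. Consider one SOV that transmits at a fixed power and can afford two transmissions. Let its rates be $1,2,\dots,\tau,Q-\tau$ followed by zeros, with $\tau$ uniform on $\{1,\dots,\lfloor Q/2\rfloor\}$. Only slots $\tau$ and $\tau+1$ together give $Q$ packets. A causal scheduler must therefore guess $\tau$, and it succeeds with probability at most $1/\lfloor Q/2\rfloor$, although $\omega=1$.

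## VII. Conclusions

We have determined how much offline feasibility is worth to a causal scheduler of model uploads. The optimal exponent of the model size changes each time the offline failure rate is halved. When every upload is feasible, the guarantee is $2^{-\sqrt{2\log Q}}$ up to a polylogarithmic factor. Deterministic schedulers cannot approach this rate, whereas a randomized scheduler that tracks only contention attains it.

The results are worst-case and asymptotic. The constants in Theorem 2 are small, the converse uses many vehicles, and RCQS has not been evaluated in simulation. It remains open to close the $O(\log^2Q)$ gap at $\omega=1$ and to treat binding energy budgets at shared OPVs.

## Appendix A: Proof of Proposition 1

We build the instance by simulating the scheduler. Keep a pool, initially $\mathcal S$. In each slot, pool members have rate $1$ and all other SOVs have rate $0$. Let $\zeta_m$ be the number of packets delivered by $m$, and let $U$ be the number of elapsed slots not yet assigned in the offline schedule. After each slot, do the following.

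1. If a pool member has $\zeta_m=Q-1$, remove it and call it *discarded*.
2. While some pool member has $\zeta_m<U$, assign $\zeta_m+1$ unassigned slots to it offline, remove it and call it *released*.

At the start of a slot, all pool members satisfy $U\le\zeta_m\le Q-2$. Hence $U\le Q-1$ always. Since $U$ grows in every slot without a release, the pool eventually empties.

Let $F$ SOVs be discarded. The number of elapsed slots is $U+\sum_{\text{released}}(\zeta_m+1)$, and it is at least $\sum_m\zeta_m$. Therefore

$$
F(Q-1)\le U+N-F\le Q-1+N-F,
$$

which gives $F\le\lceil N/Q\rceil$.

Now give each released SOV $Q-1-\zeta_m$ *private* slots, in which it alone has rate $1$. It finishes offline but not online. This is the first instance. Giving each discarded SOV $Q$ private slots as well yields the second. Both can be padded with empty slots to the length $T=(N+1)Q$, fixed in advance.

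For the last claim, clip all rates at $Q$, and suppose the highest-rate rule completes $A$ SOVs. In each offline slot of an SOV that never finishes, the scheduled rate is at least that SOV's rate. So the scheduled rates sum to at least $Q(N-A)$. They also sum to at most $(Q-1)(N-A)+(2Q-1)A$. Thus $A\ge N/(2Q)$. □

## Appendix B: Proof of Lemma 1

An SOV is charged only while its queue is below $\theta_j$, and each charge is at most $\theta_{j-1}\le\eta\theta_j$. This proves the first claim.

Fix a slot whose owner has a positive charge. The shortlist then has at least two members. By (3), its first two members receive the same charge, and nobody receives more. One of them is not the owner, so its charge is credit. Summing over slots gives $\sum_mB_m^j\le W_j$.

Finally, let $m\in\mathcal A_j$ own slot $t$, with $a_m^j(t)\ge1$. Then $m$ is active but is not the first active SOV, so $\pi_j(t)\ge r_m(t)$. Each of the $a_m^j(t)$ shortlisted SOVs preceding $m$ therefore earns credit at least $\min\{r_m(t),\theta_{j-1}\}$ in this slot. A slot has at most one owner, so summing gives $D_j\sum_{m\in\mathcal A_j}\Lambda_m^j\le W_j$. □

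## Appendix C: Proof of Lemma 2

Condition on $J=j$ and on $m$ being selected. Let $Y$ be the total rate of the slots outside $\mathcal T_m$ in which $m$ is scheduled.

*Surplus.* Let $i\in\{j-1,j\}$ with $i\ge1$. If $c_m^i(t)>0$, then $m$ is on one of the two scanned lists, which together have at most $3D_j$ entries. It is scheduled unless another listed SOV is selected, and this has probability at most $3D_j/(24D_j)=1/8$.

Hence the part of $G_m^i$ coming from slots in which $m$ is not scheduled has mean at most $G_m^i/8$. Since $c_m^i(t)\le r_m(t)$, Markov's inequality gives

$$
\Pr\big[Y\ge G_m^i/2\big]\ge3/4. \tag{4}
$$

If $j=\ell$ and $G_m^\ell\ge2Q$, this proves the lemma.

*Loss.* Otherwise, $m\in\mathcal A_j$ and $\Lambda_m^j<G/8$, where $G=G_m^{j-1}>0$. Let $X$ be the sum of $\min\{r_m(t),\theta_{j-1}\}$ over the owned slots in which $m$ is not scheduled.

If $m\in\mathcal C_j(t)$, it misses slot $t$ only if one of its $a_m^j(t)$ predecessors on that list is selected. If $m\notin\mathcal C_j(t)$, then $a_m^j(t)=D_j$. In both cases it misses the slot with probability at most $a_m^j(t)/D_j$. Thus $\mathbb E[X]\le\Lambda_m^j$, and

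$$
\Pr[X<G/2]\ge3/4. \tag{5}
$$

By Lemma 1 and the definition of $G_m^0$, we have $G/2\le\theta_{j-1}$. On the event in (5), no missed owned slot can therefore have rate $\theta_{j-1}$ or more. So $X$ is the true total rate of these slots, and $m$ is scheduled for a total rate of at least $Q-X+Y$.

If $j\ge2$, the events in (4), with $i=j-1$, and (5) hold together with probability at least $1/2$, and then $Y>X$. If $j=1$, the event in (5) says $X<1/2$, so $X=0$ by integrality. □

## Appendix D: Proof of Theorem 2

Let $\delta=1-|\mathcal O|/N\le(1-\gamma)2^{1-\ell}$. Put $\bar\theta_0=1$ and $\bar\theta_j=(1+\eta)\theta_j$ for $j\ge1$, so that $G_m^j\le\bar\theta_j$. Define

$$
v_j=\frac{\sum_{m\in\mathcal O}G_m^j}{\bar\theta_jN},\qquad w_j=\frac{W_j}{\bar\theta_jN},\qquad x_j=v_j+\delta.
$$

Then $x_0=1$ and $w_j\le x_j$.

For $1\le j\le\ell$, split $\mathcal O$ into three classes. Let $g_jN$ of its members be $j$-good, and let $e_jN$ be neither $j$-good nor in $\mathcal A_j$. The remaining members lie in $\mathcal A_j$ and satisfy $G_m^{j-1}\le8\Lambda_m^j$. Summing $G_m^{j-1}$ over the three classes, and using Lemma 1 and (2), gives

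$$
v_{j-1}\le g_j+e_j+\frac{8\bar\theta_j}{D_j\bar\theta_{j-1}}w_j\le g_j+e_j+\eta x_j. \tag{6}
$$

*Intermediate levels.* A retired SOV has queue length at least $\theta_j$. By Lemma 1,

$$
e_j\theta_jN\le\sum_{m\in\mathcal O}(G_m^j+B_m^j)\le(v_j+w_j)\bar\theta_jN.
$$

So $e_j\le(1+\eta)(2x_j-\delta)$. Adding $\delta$ to both sides of (6), we obtain

$$
x_{j-1}\le g_j+(2+3\eta)x_j. \tag{7}
$$

*The last level.* By minimality, deleting one slot from $\mathcal T_m$ leaves a total rate below $Q$. With (2), this gives $B_m^\ell\le Q+\theta_{\ell-1}\le\theta_\ell/2$. A retired member of $\mathcal O$ thus has $G_m^\ell\ge\theta_\ell/2\ge2Q$ and is $\ell$-good. Hence $e_\ell=0$.

A member of $\mathcal O$ that is not $\ell$-good has $G_m^\ell<2Q$, so $v_\ell\le g_\ell+2\cdot4^{-\ell}$. Now (6) gives

$$
x_{\ell-1}\le(1+\eta)(\delta+g_\ell)+2\eta4^{-\ell}. \tag{8}
$$

*Combining the levels.* Starting from $x_0=1$, apply (7) for $j=1,\dots,\ell-1$ and then (8). This yields

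$$
\begin{aligned}
\Big(1+\frac{3\eta}2\Big)^{-(\ell-1)}&\le(1+\eta)2^{\ell-1}\delta+\eta2^{-\ell}+(1+\eta)\sum_{j=1}^\ell2^{j-1}g_j\\
&\le1-\gamma+\frac{3\eta}2+\sum_{j=1}^\ell2^jg_j.
\end{aligned}
$$

The left side is at least $1-\frac32\eta(\ell-1)$. Therefore

$$
\sum_{j=1}^\ell2^jg_j\ge\gamma-\frac32\eta\ell\ge\frac\gamma2.
$$

Finally, $2^jD_j=2^\ell\lceil16R/\eta\rceil\le17/(\eta^2\Phi_\ell)$ for every $j$. By Lemma 2,

$$
\frac{\mathbb E[\mathrm{ALG}]}N\ge\sum_{j=1}^\ell\frac{g_j}{48\ell D_j}\ge\frac{\gamma\eta^2\Phi_\ell}{96\cdot17\,\ell}\ge2^{-17}\Big(\frac\gamma\ell\Big)^3\Phi_\ell.\qquad\square
$$

## Appendix E: Proof of Lemma 3

By using independent copies, we may assume $M=2^{h(h+1)}$. By conditioning on its random bits, we may assume that the rule is deterministic.

*Construction.* Let $I=2h+1$ and $k_i=2^{\lfloor i/2\rfloor}$ for $1\le i\le I$. Then $\prod_ik_i=M$ and $\sum_ik_i=2^{h+2}-3$. Place two SOVs, $(\mathbf x,0)$ and $(\mathbf x,1)$, at each point $\mathbf x$ of the grid $\prod_i\{1,\dots,k_i\}$.

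Draw independent uniform bits $\xi_i(x_i,\dots,x_I)$, one for each $i$ and each value of the arguments. Define

$$
o(\mathbf x)=\bigoplus_{i=1}^I\xi_i(x_i,\dots,x_I),\qquad\mathcal V=\{(\mathbf x,o(\mathbf x)):\mathbf x\text{ in the grid}\}.
$$

An *$i$-line* is a set of $k_i$ grid points that differ only in coordinate $i$. In step $i=1,\dots,I$, on every $i$-line, each SOV in $\mathcal V$ meets each SOV outside $\mathcal V$. The contests of a step are presented in a fixed order of unordered pairs. Properties 1 and 2 follow.

*What the rule knows.* The contests of step $i$ are determined by the values $o(\mathbf x)\oplus o(\mathbf x')$ for points on a common $i$-line. The bits $\xi_{i'}$ with $i'>i$ cancel in these values. So the set of SOVs undefeated before step $i$ is a function of $\xi_1,\dots,\xi_{i-1}$.

Given those bits, the values $o(\mathbf x)$ along any one $i$-line are independent and uniform, because each contains a different bit of $\xi_i$.

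*Counting.* Let $y_iM$ be the expected number of SOVs undefeated after step $i$. In step 1, the two SOVs at each point meet. Afterwards each point has at most one undefeated SOV, so $y_1\le1$.

For $i\ge2$, suppose an $i$-line has $X$ undefeated SOVs before step $i$. Conditionally on $\xi_1,\dots,\xi_{i-1}$, the number $Z$ of them in $\mathcal V$ is binomial with parameters $X$ and $1/2$. Those still undefeated after the step lie all inside or all outside $\mathcal V$. Their expected number is at most

$$
\mathbb E\max\{Z,X-Z\}\le\frac X2+\frac{\sqrt X}2\le\frac{2X}3+\frac38,
$$

where we used $\operatorname{Var}Z=X/4$ and $\sqrt X\le X/3+3/4$.

Summing over the $M/k_i$ lines gives $y_i\le\frac23y_{i-1}+\frac3{8k_i}$. Two consecutive steps give

$$
y_{2u+1}\le\frac49y_{2u-1}+\frac58\,2^{-u},\qquad1\le u\le h.
$$

Since $\frac49\cdot12+\frac58<6$, induction yields $y_{2u+1}\le6\cdot2^{-u}$. Taking $u=h$ proves property 3. □

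## Appendix F: Proof of Theorem 3

Let $H=\lfloor\log(1/\Phi_\ell)-5/2\rfloor$, so that $2^{-H}\le12\Phi_\ell$. If $H\le0$, both bounds exceed $1$ and are trivial. Assume $H\ge1$. Since $\ell\le L$, we have $\log(1/\Phi_\ell)\ge\ell$ and hence $H\ge\ell-3$.

Put $n=\min\{\ell,H\}$, and let $N$ be any multiple of $2^{H^2}$.

*Stages.* Start with $\mathcal P_1=\mathcal S$. In stage $j=1,\dots,n$, apply Lemma 3 to $\mathcal P_j$ with fresh random bits, $M=N2^{-j}$ and $h=H-j$. The divisibility condition holds because $j+(H-j)(H-j+1)\le H^2$. Call the resulting subset $\mathcal V_j$, and set $\mathcal P_{j+1}=\mathcal P_j\setminus\mathcal V_j$.

Each member of $\mathcal P_j$ has $d_j=2^{H-j+2}-3$ contests in this stage. A contest is realized as a block of $b_j$ consecutive slots in which its two members have rate $1$ and all other SOVs have rate $0$. The block lengths are

$$
b_1=1,\qquad b_{j+1}=(2d_j+1)b_j.
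$$

By telescoping,

$$
\sum_{i<j}d_ib_i=\frac{b_j-1}2. \tag{9}
$$

Since $2d_j+1\le2^{H-j+3}$ for $j\le n$, and $H-j+3\ge0$ for $j\le\ell$,

$$
\log b_{n+1}\le\sum_{j=1}^\ell(H-j+3)=\ell\Big(H+\frac52-\frac\ell2\Big)\le\log Q. \tag{10}
$$

After the last stage, give each member of $\mathcal V_j$ exactly $Q-d_jb_j$ private slots. This number is positive by (9) and (10).

*Offline value.* Assign each block of stage $j$ to its member in $\mathcal V_j$, and each private slot to its SOV. This completes all of $\mathcal V_1,\dots,\mathcal V_n$, so $\mathrm{OPT}\ge(1-2^{-n})N$.

*Causal value.* Define the winner of a block as the member that transmits more in it, breaking ties by index. Given the earlier stages, this is a causal rule in the sense of Lemma 3.

A loser delivers at most $b_j/2$ in the block. By (9), a member of $\mathcal V_j$ that loses a contest of stage $j$ delivers in total at most

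$$
\frac{b_j-1}2+\Big(d_jb_j-\frac{b_j}2\Big)+(Q-d_jb_j)=Q-\frac12.
$$

So only members undefeated in stage $j$ can finish. By Lemma 3, their expected number is at most $6N2^{-j}2^{-(H-j)}=6N2^{-H}$. Members of $\mathcal P_{n+1}$ cannot finish, by (9) and (10). Thus

$$
\mathrm{OPT}\ge(1-2^{-n})N,\qquad\mathbb E[\mathrm{ALG}]\le6n2^{-H}N. \tag{11}
$$

If each member of $\mathcal P_{n+1}$ is also given $Q$ private slots, then

$$
\mathrm{OPT}=N,\qquad\mathbb E[\mathrm{ALG}]\le(6n2^{-H}+2^{-n})N. \tag{12}
$$

If $n=\ell$, then (11) and (12) give the two stated bounds. If $n=H<\ell$, then (12) gives both, since $(6H+1)2^{-H}\le6\ell2^{-H}\le72\ell\Phi_\ell$.

The expectations are over the scheduler and a random instance whose distribution does not depend on the scheduler and whose length is fixed. By averaging, for each scheduler some fixed instance satisfies the same bounds. □
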